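# Risk Bounds of Accelerated SGD for Ill-Conditioned Sparse Regression: Momentum Matches Forward Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression, momentum changes how quickly each eigendirection is fitted, but not which interpolant is reached. We study accelerated SGD (ASGD) in a simple model where it can change the solution: a diagonal linear network with per-sample offsets, trained with label noise. We prove an instance-dependent excess risk bound that holds for every covariance matrix and is attained in polynomially many steps. The bound depends on the instance through one quantity, which also controls forward stepwise selection. It gives the minimax sparse rate, up to logarithms, on designs with arbitrarily bad conditioning. These include uncorrelated features of arbitrary scales, and attractive Gaussian graphical models with nonnegative targets. Without momentum the guarantee fails. On a standardized design with two relevant features, ASGD needs $O(\log^3 d)$ samples, whereas the Lasso needs $\Omega(d)$, and so does every SGD run with small initialization and moderate steps.

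## 1 Introduction

Li, Deng, Wu, Zhou and Gu (2023) ask why ASGD often generalizes better than SGD. For one-pass overparameterized linear regression, they show that momentum speeds up the decay of bias below an eigenvalue cutoff, at the price of more variance. This is an advantage in speed. The iterates of a linear model move in the span of the data, so SGD and ASGD reach the same interpolant if both are run to convergence.

In a nonlinear model the algorithm can decide which solution is learned. The standard example is sparse regression with a diagonal linear network, where SGD behaves like a weighted Lasso (Li, Wang and Arora, 2022; Pillaud-Vivien et al., 2022). Its fast-rate guarantees accordingly need a design that suits the Lasso. Greedy feature selection can succeed on much worse designs, because it measures each feature after regressing out the features already chosen. We ask whether a gradient method with one momentum buffer can do the same, with no preconditioner and no selection step.

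**Contributions.** We show that it can.

- We define an effective sparsity $k^*$ for every instance and accuracy $\varepsilon$. At noise level $\sigma$, ASGD reaches excess risk $O(\varepsilon)$ from $k^*(1+\sigma^2/\varepsilon)$ samples, up to logarithmic factors (Theorem 4.1). The result concerns the discrete single-sample algorithm, started from a fixed point and run for polynomially many steps. It makes no assumption on the conditioning of the covariance.
- For sparse targets whose terms do not cancel, this gives the minimax rate up to logarithms, with no lower bound on the nonzero coefficients (Corollary 4.4). To our knowledge, this is the first bound for gradient training that matches the guarantee of forward selection.
- No choice of stepsize schedule, label noise, sample order or stopping time gives SGD this guarantee, provided that it starts small and no step changes a weight by more than half (Theorem 5.1).

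**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|v\|_M^2=v^\top Mv$, and $\odot$ for the entrywise product. The coordinate vectors are $\mathbf e_j$. For a process $Y_t$, we write $\Delta Y=Y_{t+1}-Y_t$, and $\mathbb E_t$ is expectation given the past. Throughout, $d\ge3$.

## 2 Related Work

ASGD for least squares was analyzed by Jain et al. (2018), Varre and Flammarion (2022) and Li et al. (2023). Later work obtains better rates from momentum under power-law spectra (Zhang et al., 2024; Ferbach et al., 2025; Yarotsky, 2025; J.-N. Wang et al., 2026). These models are linear in their parameters.

SGD with label noise and small steps decreases the trace of the Hessian (Blanc et al., 2020; Damian et al., 2021; Li, Wang and Arora, 2022). Heavy-ball momentum leaves this limit unchanged (Cowsik et al., 2022; R. Wang et al., 2023), while Adam changes it (Li, Wen and Lyu, 2025). Jelassi and Li (2022) prove a benefit of momentum on a specific classification task. Papazov et al. (2024) show how it changes the effective initialization of a diagonal network. Sparse recovery guarantees for these networks assume restricted isometry, isotropy or a dual certificate (Vaškevičius et al., 2019; HaoChen et al., 2021; Pillaud-Vivien et al., 2022). We use their mirror-descent structure (Woodworth et al., 2020).

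Forward selection is analyzed by Natarajan (1995) and Das and Kempe (2011). Kelner et al. (2020) use it to learn attractive Gaussian graphical models without condition number bounds. Kelner et al. (2024) show that latent factors can defeat the Lasso, and repair it by explicit rescaling. The log-determinant in our proof is the penalty of sparse Bayesian learning (Tipping, 2001), which Wipf and Nagarajan (2008) relate to reweighted $\ell_1$ minimization. We credit other tools where they are used.

## 3 Preliminaries

### 3.1 Sparse Regression and ASGD

We observe $n$ independent copies $(x_i,y_i)$ of $(x,y)\in\mathbb R^d\times\mathbb R$, with $\mathbb E[y\mid x]=\langle w^*,x\rangle$. Let $H=\mathbb E[xx^\top]$ and $L(w)=\frac12\mathbb E(y-\langle w,x\rangle)^2$. The excess risk is $L(w)-L(w^*)=\frac12\|w-w^*\|_H^2$.

The network has weights $u\in\mathbb R^{2d}$ and represents the predictor $w$ given by
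$$z=\tfrac14\,u\odot u,\qquad w_j=z_j-z_{j+d}.$$
Thus $\langle w,x\rangle=\langle z,\tilde x\rangle$ with $\tilde x=(x,-x)$. Following the auxiliary-variable method of Hu, Li and Yu (2020), training point $i$ also has an offset $\sqrt n\,\lambda_t\nu_i$. Here $\nu\in\mathbb R^n$ is trained and $\lambda_t$ is a fixed schedule. Offsets are discarded at test time.

Let $\theta=(u,\nu)$. At step $t$ we draw a uniform index $i$ and a uniform sign $\zeta$, and set
$$g_t=\big(\langle w_t,x_i\rangle+\sqrt n\,\lambda_t\nu_{t,i}-y_i-\zeta\big)\cdot\big(\tfrac12u_t\odot\tilde x_i,\ \sqrt n\,\mathbf e_i\big).$$
This is the gradient of the squared loss at the perturbed label $y_i+\zeta$, with its $\nu$-block divided by $\lambda_t$. The ASGD update is
$$p_{t+1}=c_tp_t+\delta g_t,\qquad \theta_{t+1}=\theta_t-\delta(g_t+p_{t+1}),\qquad c_t=1-\delta\lambda_t.\tag{3.1}$$
In the notation of Li et al. (2023), this is the recursion of the query point with $q=\delta+\delta^2$. The number $\lambda_t=(1-c_t)/\delta$ is their eigenvalue cutoff.

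### 3.2 Assumptions

**Assumption 3.1 (Normalization).** $H_{jj}\le1$ for all $j$, and $\|w^*\|_1\le1$. The matrix $H$ may be singular.

**Assumption 3.2 (Tail condition).** For every $v$, the sub-Gaussian norm of $\langle v,x\rangle$ is at most $\psi\|v\|_H$.

Every centered Gaussian design satisfies this with an absolute constant $\psi$.

**Assumption 3.3 (Noise condition).** Given $x$, the noise $y-\langle w^*,x\rangle$ is sub-Gaussian with variance proxy $\sigma^2\le1$.

## 4 Main Results

### 4.1 Risk Bound of ASGD for Arbitrary Covariance

For $T\subseteq[d]$, the residual variance of $\langle v,x\rangle$ after regression on the features in $T$ is
$$V_T(v)=\min_{\operatorname{supp}(v')\subseteq T}\|v-v'\|_H^2 .$$
The *effective sparsity* $k^*(\varepsilon)$ is the smallest $k\ge1$ such that
$$\sum_j|w_j^*|\,V_T(\mathbf e_j)\le k\,\big(V_T(w^*)+\varepsilon\big)\quad\text{for all }T\subseteq[d].\tag{4.1}$$
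It is small when every set of features that explains the target also explains the features from which the target is built.

**Parameter choice.** Fix $\varepsilon\in(0,1/3]$ and $k\ge k^*(\varepsilon)$, and set
$$\bar\lambda=\frac{\varepsilon}{\log d},\qquad\Lambda=\log\frac1{\bar\lambda},\qquad\mu=16k\Lambda .$$
Start from $\nu=0$ and $u=2d^{-1/2}\mathbf 1$, so that $w=0$. Take $\lceil\delta^{-3/2}\rceil$ warm-up steps $\theta\leftarrow\theta-\delta g$ with $\lambda=1$. Then reset $t=0$ and run (3.1) from $p_0=0$ with
$$\lambda_t=1-\mu\delta^2t,\qquad 0\le t\le N=\Big\lfloor\frac{1-\bar\lambda}{\mu\delta^2}\Big\rfloor .\tag{4.2}$$
The stepsize is constant and the momentum coefficient increases linearly. There are at most $2\delta^{-2}$ steps in total.

**Theorem 4.1.** *Under Assumptions 3.1–3.3 there is a constant $C$, depending only on $\psi$, with the following property. If*
$$n\ge C\,k\Big(1+\frac{\sigma^2}{\varepsilon}\Big)\Lambda\log^2d\qquad\text{and}\qquad0<\delta\le\Big(\frac{\varepsilon}{nd}\Big)^{C},$$
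*then with probability at least $1-d^{-10}$ the last iterate of ASGD satisfies*
$$L(w_N)-L(w^*)\le C\varepsilon .$$

**Remark 4.2.** Condition (4.1) drives the usual analysis of forward selection. Let $\Gamma$ be the largest decrease of $V=V_T(w^*)$ obtained by adding one feature to $T$. The inner product of the residual with $x_j$ is at most $\sqrt{\Gamma V_T(\mathbf e_j)}$ in absolute value. Hence
$$V\le\sum_j|w_j^*|\sqrt{\Gamma V_T(\mathbf e_j)}\le\sqrt{\Gamma k^*(V+\varepsilon)} .$$
So forward selection on the population reaches accuracy $\varepsilon$ with $O(k^*\log(1/\varepsilon))$ features. The standard sample cost per selected feature is $(1+\sigma^2/\varepsilon)\log d$. Theorem 4.1 matches the product up to about one factor of $\log d$.

**Remark 4.3.** We always have $k^*(\varepsilon)\le1/\varepsilon$. On every instance, the theorem therefore contains the slow rate $\sigma/\sqrt n+1/n$, up to logarithms. The schedule does not use $H$, and one may take $k$ to be the largest value that the sample size allows.

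### 4.2 Implication in the Classical Sparse Setting

Suppose that $w^*$ has $k_0$ nonzero entries and $\|w^*\|_\infty\le1/k_0$. The latter is a choice of units for the labels. Let $\Upsilon\ge1$ satisfy
$$\sum_j(w_j^*)^2\,V_T(\mathbf e_j)\le\Upsilon\,V_T(w^*)\quad\text{for all }T.\tag{4.3}$$
To allow coefficients of very different sizes, we widen the network. Its inputs are now the copies $2^{-l}x_j$ for $0\le l\le\lceil\log_2(1/\varepsilon)\rceil$.

**Corollary 4.4.** *On the widened network, ASGD with $k=2k_0\Upsilon$ reaches excess risk $C\varepsilon$ in polynomially many steps, with probability at least $1-d^{-10}$, whenever*
$$n\ge C\,k_0\Upsilon\Big(1+\frac{\sigma^2}{\varepsilon}\Big)\log^3\frac d\varepsilon .$$
*One may take $\Upsilon=1$ in each of the following cases:*

1. *$H$ is diagonal, with any spectrum.*
2. *$H^{-1}$ exists and has nonpositive off-diagonal entries, and $w^*\ge0$.*
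3. *$k_0=1$ and $H$ is arbitrary.*

*In general, one may take $\Upsilon=1/a$ if $H\succeq a\operatorname{diag}(H)$ with $0<a\le1$.*

For bounded $\Upsilon$, the risk is $\sigma^2k_0/n$ up to logarithms. This is the minimax rate even for isotropic designs (Raskutti et al., 2011). Case 2 includes random walks, Gaussian free fields and one-factor models with positive loadings. Their restricted eigenvalues can be arbitrarily small, even after the features are standardized.

## 5 Comparison between ASGD and SGD

Call a sequence an *SGD run* if it starts from $z=\alpha\mathbf 1$ with $0<\alpha\le1/10$ and satisfies
$$u_{t+1}=u_t\odot(\mathbf 1-\varrho_t\tilde x_{i_t}),\qquad|\varrho_t|\,\|x_{i_t}\|_\infty\le\tfrac12 .$$
The indices $i_t$ and scalars $\varrho_t$ are otherwise arbitrary, and may even depend on $w^*$. This covers single-sample SGD with any loss, stepsizes, label noise and offsets, as long as no step changes a weight by more than half.

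Let $\chi_1,\dots,\chi_d$ be independent uniform signs. Define the coordinates of $x$ and the target by
$$x^{(1)}=\chi_1,\qquad x^{(2)}=\tfrac{\sqrt3}2\chi_1+\tfrac12\chi_2,\qquad x^{(j)}=\sqrt{1-\tfrac1d}\,\chi_1+\tfrac1{\sqrt d}\chi_j\ \ (j\ge3),\qquad w^*=\tfrac12(\mathbf e_1+\mathbf e_2).$$
The labels are noiseless, and every feature has variance one.

**Theorem 5.1.** *There is an absolute constant $C$ such that the following holds for this instance when $d\ge C$.*

1. *If $n\ge C\log^3d$, ASGD reaches excess risk $Cd^{-3}$ in polynomially many steps, with probability at least $1-d^{-10}$.*
2. *If $n\le d/C$, then with probability at least $1-e^{-d/C}$, every iterate of every SGD run satisfies*
$$\|w-w^*\|_\infty>\frac1{10},\qquad L(w)-L(w^*)\ge\frac1{200d^2}.$$
*The same holds for basis pursuit and for the Lasso with any positive penalty.*

Both parts use the network of Section 3.1, without widening. So offsets and label noise alone do not yield Theorem 4.1.

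## 6 Proof Sketch

We first reduce ASGD to a reweighted Lasso whose weights follow the gradient of a concave penalty. This reduction gives no risk bound by itself, since a concave penalty can have bad local minima. The main step is a potential that controls the whole path as the momentum increases. Its growth is bounded by writing the weights as averages of the residual variances in (4.1). We state the three lemmas here and give all proofs in the appendices.

From now on, $\mathcal O(\cdot)$ hides a factor that is at most an absolute power of $nd/\varepsilon$. By the choice of $\delta$, each such factor is at most $\delta^{-0.01}$.

Let $X$ have rows $x_i^\top/\sqrt n$, and let $A=[X,-X]$ have columns $a_j$. Put $\mathbf y=(y_i)_i/\sqrt n$ and $\eta=\mathbf y-Xw^*$. Let $z^*\in\mathbb R^{2d}_{\ge0}$ list the positive and negative parts of $w^*$.

Set $s=\lceil C_0k\Lambda\log d\rceil$, where $C_0\ge1$ is an absolute constant fixed in Appendix A. Let $\mathcal V$ consist of the sums of a $4s$-sparse vector and a multiple of $w^*$. Let $\mathcal E$ be the event that $\|\eta\|\le2$ and
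$$\tfrac12\|v\|_H^2\le\|Xv\|^2\le2\|v\|_H^2,\qquad|\eta^\top Xv|\le\sqrt\varepsilon\,\|Xv\|\qquad\text{for all }v\in\mathcal V.\tag{6.1}$$
On $\mathcal E$ we have $\|a_j\|^2\le2$ and $\|\mathbf y\|\le4$. The lemmas below assume $\mathcal E$ and the hypotheses of Theorem 4.1.

### 6.1 Reduction to a Reweighted Lasso

For $z>0$ and $\lambda>0$, let $Z=\operatorname{diag}(z)$ and define
$$K=AZA^\top,\qquad Q=(K+2\lambda I)^{-1},\qquad\mathrm{df}=\operatorname{tr}(KQ),$$
$$R=\operatorname{tr}K+\log\det\Big(I+\frac K{2\lambda}\Big),\qquad\omega_j=\frac{\partial R}{\partial z_j}=a_j^\top(I+Q)a_j .$$
Note that $\mathrm{df}\le R$ and $\omega^\top z=\operatorname{tr}K+\mathrm{df}$.

Given $\phi\in\mathbb R^{2d}$ and $r\in\mathbb R^n$, the system
$$z_j=d^{-1}\exp(a_j^\top\nu-\phi_j),\qquad Az+\lambda\nu=\mathbf y+r\tag{6.2}$$
has a unique solution (Lemma E.1). We write $z(\phi,\lambda)$ for the solution with $r=0$. It minimizes
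$$\frac{\|Az-\mathbf y\|^2}{2\lambda}+\sum_jz_j\big(\phi_j+\log(d\,z_j)-1\big),$$
which is a smoothed Lasso with weights $\phi$.

We use the time $\tau=\log(1/\lambda)$, with final value $\tau_N=\log(1/\lambda_N)\le\Lambda$. A prime denotes the derivative in $\tau$.

**Lemma 6.1.** *With probability at least $1-d^{-11}$ over the algorithm, there is a continuous, piecewise smooth curve $\phi:[0,\tau_N]\to\mathbb R^{2d}_{\ge0}$ with $\phi(0)=0$ such that, along $z(\tau)=z(\phi(\tau),e^{-\tau})$,*
$$\phi'=\kappa\,\omega+\mathcal O(\delta^{0.3}),\qquad\kappa=\frac{1+\lambda}{4\mu}\in\Big[\frac1{64k\Lambda},\frac1{32k\Lambda}\Big].$$
*Moreover, the last iterate satisfies $z_N=z(\tau_N)+\mathcal O(\delta^{0.3})$.*

### 6.2 A Global Potential

Let $f=A(z-z^*)$ and $\mathrm{KL}=\sum_j\big(z_j^*\log(z_j^*/z_j)-z_j^*+z_j\big)$. Define
$$\Psi=\mathrm{KL}+\kappa R+\frac{\|f\|^2-\eta^\top f}{\lambda}+5\log d .$$

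**Lemma 6.2.** *Along the curve of Lemma 6.1, $\Psi'\le\kappa\,\omega^\top z^*+\mathcal O(\delta^{0.3})$.*

Lowering $\lambda$ increases $\kappa R$ at rate at most $\kappa\,\mathrm{df}$, and the growth of the weights pays for this increase. Only the weight placed on the target remains.

### 6.3 From Weights to Residual Variances

**Lemma 6.3.** *Let $z>0$ and $\lambda\in[\bar\lambda,1]$ satisfy $\mathrm{df}\le s$. Let $w$ be the predictor represented by $z$, and put $B=\|z\|_1+\|f\|^2/\lambda$. Then*

- *(a) $\omega^\top z^*\le8kB+4k\log d$;*
- *(b) $\|w-w^*\|_H^2\le8\lambda B$;*
- *(c) $\eta^\top f\le2\sqrt{\varepsilon\lambda B}$.*

While $\mathrm{df}\le s$, parts (a) and (c) keep $\Psi$ of order $\log d$. This in turn keeps $\mathrm{df}$ strictly below $s$. Part (b) then bounds the risk.

## 7 Conclusion

ASGD on a diagonal linear network attains the guarantee of forward selection, for every covariance matrix and in polynomial time. SGD on the same network does not.

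The result has limits. It uses injected label noise and per-sample offsets, and the polynomial in the running time has a large degree. It does not improve on forward selection itself, and it falls back to the slow rate when the terms of the target cancel strongly. The lower bound does not cover minibatches, large initializations or very large steps.

## Appendix A: Proof of Main Results

### A.1 Proof of Theorem 4.1

**The event $\mathcal E$.** The set $\mathcal V$ is a union of at most $d^{4s}$ subspaces of dimension at most $4s+1$. Fix one of them. By the standard net argument for sub-Gaussian covariance estimation (Vershynin, 2018, Section 4.6), the first part of (6.1) fails on it with probability at most $2\cdot9^{4s+1}e^{-cn}$, where $c=c(\psi)>0$. Conditionally on $X$, a $1/2$-net shows that the second part fails with probability at most $5^{4s+1}e^{-n\varepsilon/(8\sigma^2)}$.

Also, $\mathbb E\exp(n\|\eta\|^2/4)\le2^{n/2}$, so $\|\eta\|>2$ has probability at most $(\sqrt2/e)^n$. For large $C$, a union bound gives $\Pr(\mathcal E)\ge1-d^{-11}$. We work on $\mathcal E$ and on the event of Lemma 6.1.

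**Initial value.** The inequality $\log a\le a/2-1+\log2$ gives
$$\mathrm{KL}\ge\tfrac12\|z\|_1-1.\tag{A.1}$$
At $\tau=0$ we have $\phi=0$ and $\lambda=1$. Regard $F(\nu)=\mathrm{KL}+\frac12\|\nu-\eta\|^2$ as a function of $\nu$ through $z_j=d^{-1}e^{a_j^\top\nu}$. It is convex, with gradient $Az+\nu-\mathbf y$. So it is minimized at the solution of (6.2) with $r=0$, where $\nu-\eta=-f$. Therefore, at $\tau=0$,
$$\mathrm{KL}+\tfrac12\|f\|^2\le F(0)\le\log d+4 .$$
Also $R\le\frac32\operatorname{tr}K\le3\|z\|_1$ there. With (A.1), this shows that $\Psi(0)$ and $R(0)$ are at most $C_1\log d$ for an absolute constant $C_1$. Fix $C_0=200(C_1+1)$. Then $\mathrm{df}<s$ at $\tau=0$.

**Continuation.** Consider an interval $[0,\tau]$ on which $\mathrm{df}\le s$. Since $\varepsilon/\lambda\le\log d$, Lemma 6.3(c) gives
$$\eta^\top f/\lambda\le2\sqrt{B\log d}\le B/4+4\log d .$$
Together with (A.1), this yields
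$$\Psi\ge B/4+\kappa R.\tag{A.2}$$
By Lemmas 6.2 and 6.3(a),
$$\Psi'\le\frac{32k\Psi+4k\log d}{32k\Lambda}+\mathcal O(\delta^{0.3})\le\frac{\Psi+\log d}{\Lambda}.$$
As $\tau\le\Lambda$, Grönwall's inequality gives $\Psi\le e(C_1+1)\log d$. By (A.2),
$$\mathrm{df}\le R\le64k\Lambda\,\Psi<s .$$
By continuity, these bounds hold on all of $[0,\tau_N]$.

**The risk.** We have $\lambda_N\le2\bar\lambda$. By Lemma 6.3(b) and (A.2), the predictor represented by $z(\tau_N)$ satisfies
$$\|w-w^*\|_H^2\le64\bar\lambda\Psi\le64e(C_1+1)\varepsilon .$$
It differs from $w_N$ by $\mathcal O(\delta^{0.3})$, which proves the theorem. ∎

### A.2 Proof of Corollary 4.4

Let $l_{\max}=\lceil\log_2(1/\varepsilon)\rceil$. For $j$ in the support, let $l_j$ be the largest $l\le l_{\max}$ with $2^l|w_j^*|\le1/k_0$. Put the coefficient $w_j^\circ=2^{l_j}w_j^*$ on the copy $2^{-l_j}x_j$. This represents the same target, and Assumptions 3.1–3.3 hold for the widened problem.

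Regression on a set of copies is regression on the corresponding set $T$ of original features. So the left side of (4.1) becomes $\sum_j|w_j^\circ|4^{-l_j}V_T(\mathbf e_j)$. If $l_j<l_{\max}$, then $|w_j^\circ|>1/(2k_0)$, and the $j$-th term is at most $2k_0(w_j^*)^2V_T(\mathbf e_j)$. The remaining terms sum to at most $\varepsilon$. Hence $k^*(\varepsilon)\le2k_0\Upsilon$, and Theorem 4.1 applies.

It remains to bound $\Upsilon$. If $H\succeq a\operatorname{diag}(H)$, then
$$V_T(w^*)\ge a\sum_{j\notin T}H_{jj}(w_j^*)^2\ge a\sum_j(w_j^*)^2V_T(\mathbf e_j).$$
This includes case 1. In case 2, $V_T$ is the quadratic form of $\big((H^{-1})_{T^cT^c}\big)^{-1}$ on the coordinates outside $T$. The inverse of a positive definite matrix with nonpositive off-diagonal entries is entrywise nonnegative, so all cross terms in $V_T(w^*)$ are nonnegative. Case 3 is immediate. ∎

### A.3 Proof of Theorem 5.1

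Write $x^{(j)}=b_j\chi_1+\sqrt{1-b_j^2}\,\chi_j$ for $j\ge2$. Then
$$v^\top H^{-1}v=v_1^2+\sum_{j\ge2}\frac{(v_j-b_jv_1)^2}{1-b_j^2}.$$
Thus case 2 of Corollary 4.4 holds. Both nonzero coefficients equal $1/2$, so (4.3) with $\Upsilon=1$ gives $k^*(\varepsilon)\le2$ without widening. Linear images of independent signs satisfy Assumption 3.2 with an absolute $\psi$. Part 1 is now Theorem 4.1 with $\varepsilon=d^{-3}$.

For part 2, the diagonal entries of $H^{-1}$ are at most $d^2$, so $\|v\|_H\ge\|v\|_\infty/d$. It suffices to prove the bound on $\|w-w^*\|_\infty$.

Let $\mathbf x_j,\boldsymbol\chi_j\in\mathbb R^n$ list the sampled values of $x^{(j)}$ and $\chi_j$. For a unit vector $g$, symmetry and the Paley–Zygmund inequality give $\Pr(g^\top\boldsymbol\chi_j\ge1/2)\ge3/32$. Halfspaces of $\mathbb R^n$ have VC dimension $n+1$. By the VC inequality, with probability at least $1-e^{-d/C}$, every halfspace of probability at least $3/32$ contains one of $\boldsymbol\chi_3,\dots,\boldsymbol\chi_d$. On this event,
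$$\max_{j\ge3}\ g^\top(\mathbf x_j-\mathbf x_1)\ge\Big(\frac1{2\sqrt d}-\frac{\sqrt n}d\Big)\|g\|\qquad\text{for all }g\in\mathbb R^n.\tag{A.3}$$

**Lasso and basis pursuit.** If a solution has $w_1>0$, the optimality conditions provide $g\ne0$ with $g^\top\mathbf x_1=\max_j|g^\top\mathbf x_j|$. This contradicts (A.3). Hence $w_1\le0$.

**SGD.** Suppose that an iterate has $\|w-w^*\|_\infty\le1/10$. No step increases $z_jz_{j+d}$, so $\min(z_j,z_{j+d})\le1/10$. It follows that $z_1,z_2\in[0.4,0.7]$ and that $z_j\le0.2$ for $3\le j\le d$.

Summing over the steps taken so far, we have $\log z_j=\ell(\mathbf x_j)$, where
$$\ell(v)=\log\alpha+2\sum_t\log(1-\varrho_tv_{i_t}).$$
Let $g=\nabla\ell(\mathbf x_1)$ and $S=\sum_t\varrho_t^2$. By Taylor's theorem and the bound on the steps,
$$\log\frac{z_j}{z_1}=g^\top(\mathbf x_j-\mathbf x_1)-\sum_t\gamma_{t,j}\,\varrho_t^2\,(\mathbf x_j-\mathbf x_1)_{i_t}^2,\qquad\gamma_{t,j}\in[4/9,4].$$

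The entries of $\mathbf x_2-\mathbf x_1$ have absolute values in $[1/3,1]$, and $\log(z_2/z_1)\ge-1$. Hence $S\le21(1+\sqrt n\|g\|)$.

For $j\ge3$, the entries of $\mathbf x_j-\mathbf x_1$ have absolute values at most $2/\sqrt d$. For the maximizing $j$ in (A.3), we obtain
$$-\log2\ \ge\ \Big(\frac1{2\sqrt d}-\frac{\sqrt n}d\Big)\|g\|-\frac{16S}d\ \ge\ \Big(\frac1{2\sqrt d}-\frac{337\sqrt n}d\Big)\|g\|-\frac{336}d .$$
This is false when $d\ge C$ and $n\le d/C$ for large $C$. ∎

## Appendix B: Proof of Lemma 6.1

Define the residual, its stochastic estimate and the implicit weights by
$$r=Az+\lambda\nu-\mathbf y,\qquad\hat r=\sqrt n(\sqrt n\,r_i-\zeta)\mathbf e_i,\qquad\varphi_j=a_j^\top\nu-\log(d\,z_j).$$
Then
$$g=\big(\tfrac12u\odot A^\top\hat r,\ \hat r\big),\qquad\mathbb E_t\hat r=r,\qquad\mathbb E_t\hat r\hat r^\top=I+n\operatorname{diag}(r\odot r).$$
The iterate $(z_t,\nu_t)$ solves (6.2) with data $(\varphi_t,\lambda_t,r_t)$. By Lemma E.1, it is $\mathcal O(1)$ whenever $\varphi_t\ge-1$ and $\|r_t\|\le6$. The sample size condition also gives $\mu=\mathcal O(1)$.

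### B.1 Warm-up

Initially $\varphi=0$ and $\|r\|\le4$. Stop the process if $\|r\|>6$. Before that time,
$$\Delta\log z_j=2\log\big(1-\tfrac\delta2a_j^\top\hat r\big),\qquad\Delta\nu=-\delta\hat r .$$
Hence $\Delta\varphi=\mathcal O(\delta^2)$, and $\varphi=\mathcal O(\delta^{1/2})$ throughout the warm-up. Moreover $\Delta r=-\delta(K+I)\hat r+\mathcal O(\delta^2)$, so
$$\mathbb E_t\Delta\|r\|^2\le-2\delta\|r\|^2+\mathcal O(\delta^2).$$

Lemma E.2 with $\ell=16$, $a=\delta$ and $b=\mathcal O(\delta)$ bounds the probability of stopping by $\delta$. Iterating the last display shows that the final value of $\|r\|^2$, restricted to the event of not stopping, has expectation $\mathcal O(\delta)$. By Markov's inequality, with probability $1-\mathcal O(\delta^{0.08})$ the warm-up ends with
$$\|r\|^2\le\delta^{0.92},\qquad\varphi=\mathcal O(\delta^{1/2}).$$
We condition on such an outcome.

### B.2 One-Step Expansions

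Write the momentum as $p=(p^u,m)$ with $m\in\mathbb R^n$, and define
$$\xi=(r,m),\qquad h_j=2p_j^u/u_j-a_j^\top m .$$
We divide the momentum by $u_j$ because some weights can become exponentially small. At $t=0$ we have $m=0$ and $h=0$.

Let $t^*$ be the minimum of $N$ and the first time at which one of the bounds
$$\|\xi\|\le\delta^{0.45},\qquad\|h\|_\infty\le\delta^{0.85},\qquad\varphi\ge-\tfrac12\tag{B.1}$$
fails. All expansions below are for $t<t^*$, and a superscript $+$ denotes time $t+1$.

Put $b_j=a_j^\top(\hat r+m^+)+c_th_j=\mathcal O(1)$. The update (3.1) is exactly
$$m^+=m+\delta(\hat r-\lambda m),\qquad\nu^+=\nu-\delta(\hat r+m^+),$$
$$u_j^+=u_j\big(1-\tfrac\delta2b_j\big),\qquad a_j^\top m^++h_j^+=\frac{a_j^\top m^++c_th_j}{1-\delta b_j/2}.$$
In particular, $u$ stays positive.

**The weights.** Expanding the logarithm gives $\Delta\varphi_j=\delta c_th_j+\delta^2b_j^2/4+\mathcal O(\delta^3)$. Thus
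$$\Delta\varphi_j=\delta h_j+\frac{\delta^2}4(a_j^\top\hat r)^2+\mathcal O(\delta^{2.3})=\mathcal O(\delta^{1.85}).\tag{B.2}$$

**The variable $h$.** Expanding the quotient gives
$$\Delta h_j=-\delta\lambda h_j+\frac\delta2(a_j^\top m^++c_th_j)\,b_j+\mathcal O(\delta^{2.45})=\mathcal O(\delta^{1.45}).$$
Since $\mathbb E_t[m^+(\hat r+m^+)^\top]=mr^\top+mm^\top+\delta I+\mathcal O(\delta^{1.9})$, we obtain
$$\mathbb E_t\Delta h_j=-\delta\lambda h_j+\frac\delta2a_j^\top\big(mr^\top+mm^\top+\delta I\big)a_j+\mathcal O(\delta^{2.3}).\tag{B.3}$$

**The variable $\xi$.** We have $\Delta z_j=-\delta z_jb_j+\mathcal O(\delta^2)$ and $\Delta\lambda=\mathcal O(\delta^2)$. Therefore
$$\Delta r=-\delta\,(AZ_tA^\top+\lambda I)(\hat r+m)+\mathcal O(\delta^{1.85}).$$
For the rest of this appendix, evaluate $K$, $Q$ and $\omega$ at $z(\varphi_t,\lambda_t)$, and put $G=K+\lambda I$. By Lemma E.1 and (B.2),
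$$G=AZ_tA^\top+\lambda I+\mathcal O(\delta^{0.45}),\qquad\Delta G=\mathcal O(\delta^{1.85}).$$
Define
$$M=\begin{bmatrix}-G&-G\\ I&-\lambda I\end{bmatrix},\qquad J=\begin{bmatrix}-G\\ I\end{bmatrix},\qquad\mathcal L(Y)=MY+YM^\top .$$
Then $\Delta\xi=\delta J\hat r+\mathcal O(\delta^{1.45})$ and $\mathbb E_t\Delta\xi=\delta M\xi+\mathcal O(\delta^{1.85})$. Consequently,
$$\Delta(\xi\xi^\top)=\mathcal O(\delta^{1.45}),\qquad\mathbb E_t\Delta(\xi\xi^\top)=\delta\,\mathcal L(\xi\xi^\top)+\delta^2JJ^\top+\mathcal O(\delta^{2.3}).\tag{B.4}$$

### B.3 Control of the Fast Variables

Let $S=\operatorname{diag}(I,G)$. Since $G\succeq\lambda I$,
$$SM+M^\top S=-2\operatorname{diag}(G,\lambda G)\preceq-2\lambda S.\tag{B.5}$$
By (B.4), the process $Y=\xi^\top S\xi$ has increments $\mathcal O(\delta^{1.45})$ and satisfies $\mathbb E_t\Delta Y\le-2\delta\lambda Y+\mathcal O(\delta^2)$. Apply Lemma E.2 with $\ell=\delta^{0.92}$ and $a=\bar\lambda\delta^{1.92}$.

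By (B.3), $\mathbb E_t\Delta h_j=-\delta\lambda h_j+\mathcal O(\delta^{1.9})$. Apply Lemma E.2 to each of $\pm h_j$, with $\ell=\delta^{0.85}/2$ and $a=\bar\lambda\delta^{1.85}/4$.

In both cases $b=\mathcal O(\delta^{1.45})$, so $a\ell/b^2\ge\delta^{-0.03}$. Also $\|\xi\|^2\le Y/\bar\lambda$. Hence, with probability at least $1-\delta$, the first two bounds in (B.1) hold for all $t\le t^*$.

### B.4 Averaging

We use the classical corrector method of stochastic averaging. Write $U_t\simeq\tilde U_t$ if, for $t<t^*$,
$$U_t-\tilde U_t=\Delta W_t+\mathsf m_t+\mathcal O(\delta^{2.3}),$$
where $W$ is adapted and $\mathcal O(\delta^{0.85})$ up to time $t^*$, and $\mathsf m_t=\mathcal O(\delta^{1.45})$ is a martingale difference.

This relation is preserved by any adapted linear map $F_t=\mathcal O(1)$ with $\Delta F_t=\mathcal O(\delta^{1.85})$. Indeed, $F_t\Delta W_t=\Delta(F_tW_t)-(\Delta F_t)W_{t+1}$.

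Multiplication by $1/\lambda_t$ is such a map, and so is $\mathcal L^{-1}$. To see the latter, note that (B.5) gives $\|e^{Mv}\|\le\mathcal O(1)e^{-\lambda v}$ for $v\ge0$. Thus $\mathcal L^{-1}(Y)=-\int_0^\infty e^{Mv}Ye^{M^\top v}\,\mathrm dv$ has norm $\mathcal O(1)\|Y\|$. The bound on its increments follows from $\Delta M=\mathcal O(\delta^{1.85})$.

Since $Q=(G+\lambda I)^{-1}$, direct multiplication shows that
$$\Sigma=\frac12\begin{bmatrix}G(I+Q)&-GQ\\ -GQ&Q\end{bmatrix}\quad\text{satisfies}\quad\mathcal L(\Sigma)=-JJ^\top .$$
We have $\mathbb E_t\Delta(\xi\xi^\top)\simeq0$. Applying $\mathcal L^{-1}$ to (B.4) gives $\delta\xi\xi^\top\simeq\delta^2\Sigma$.

Likewise $\mathbb E_t\Delta h_j\simeq0$. So (B.3) and the identity $GQ=I-\lambda Q$ give
$$\delta h_j\simeq\frac{\delta^2}{2\lambda}a_j^\top\Big(\frac{Q-GQ}2+I\Big)a_j=\frac{\delta^2}{4\lambda}a_j^\top\big(I+(1+\lambda)Q\big)a_j .$$
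Finally, $\delta^2(a_j^\top\hat r)^2\simeq\delta^2\|a_j\|^2$. Substituting in (B.2), we find
$$\Delta\varphi\simeq\delta^2\,\frac{1+\lambda}{4\lambda}\,\omega .\tag{B.6}$$

Let $\phi_t\ge0$ be the sum of the right side of (B.6) over the steps before $t$. There are at most $\delta^{-2}$ steps. By Azuma's inequality, with probability at least $1-\delta$, all partial sums of the martingale terms in (B.6) are at most $\delta^{0.3}$ in each coordinate. Hence
$$\varphi_t=\phi_t+\mathcal O(\delta^{0.3})\qquad\text{for all }t\le t^* .$$
The third bound in (B.1) therefore holds at $t^*$ too, and so $t^*=N$.

Interpolate $\phi_t$ linearly as a function of $\lambda$. Between $\lambda_t$ and $\lambda_{t+1}$, (4.2) gives
$$\phi'=\frac\lambda\mu\cdot\frac{1+\lambda_t}{4\lambda_t}\,\omega\big(z(\varphi_t,\lambda_t),\lambda_t\big).$$
By Lemma E.1, replacing $(\varphi_t,\lambda_t)$ with $(\phi(\tau),\lambda)$ changes this by $\mathcal O(\delta^{0.3})$. The same lemma and $\|r_N\|\le\delta^{0.45}$ give $z_N=z(\tau_N)+\mathcal O(\delta^{0.3})$. The total failure probability is $\mathcal O(\delta^{0.08})\le d^{-11}$. ∎

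## Appendix C: Proof of Lemma 6.2

Write $\Psi=D+\Phi+5\log d$, where
$$D=\mathrm{KL}+\frac{\|f\|^2}{2\lambda},\qquad\Phi=\kappa R+E,\qquad E=\frac{\|f\|^2-2\eta^\top f}{2\lambda}.$$
Along the curve, $\lambda\nu=\eta-f$ and $\lambda'=-\lambda$. Differentiating (6.2) gives
$$Z^{-1}z'=A^\top\nu'-\phi',\qquad f'=Az'=\lambda(\nu-\nu').\tag{C.1}$$

For $D$, we have $\mathrm{KL}'=(z-z^*)^\top Z^{-1}z'=f^\top\nu'-(z-z^*)^\top\phi'$. Hence
$$D'=-(z-z^*)^\top\phi'+f^\top\nu+\frac{\|f\|^2}{2\lambda}=-\kappa\,\omega^\top(z-z^*)-E+\mathcal O(\delta^{0.3}).\tag{C.2}$$

For $\Phi$, note that $\nabla_z\Phi=\kappa\omega-A^\top\nu$. Eliminating $\nu'$ from (C.1) gives
$$z'=-\Pi\big(\nabla_z\Phi+\mathcal O(\delta^{0.3})\big),\qquad\Pi=(Z^{-1}+A^\top A/\lambda)^{-1}.$$
Since $0\preceq\Pi\preceq Z$, we get $\nabla_z\Phi^\top z'\le\mathcal O(\delta^{0.3})$. At fixed $z$, the $\tau$-derivatives of $R$ and $E$ are $\mathrm{df}$ and $E$. Moreover $\kappa'\le0$ and $R\ge0$. Therefore
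$$\Phi'\le\kappa\,\mathrm{df}+E+\mathcal O(\delta^{0.3}).\tag{C.3}$$
Adding (C.2) and (C.3) and using $\mathrm{df}\le\omega^\top z$ proves the lemma. ∎

## Appendix D: Proof of Lemma 6.3

Let $W=AZ^{1/2}/\sqrt{2\lambda}$. Draw $T\subseteq[2d]$ from the determinantal distribution
$$\Pr(T)=\frac{\det(W_T^\top W_T)}{\det(I+WW^\top)},$$
where $W_T$ consists of the columns in $T$. Let $\rho_T(v)$ be the squared distance from $v\in\mathbb R^n$ to the span of $\{a_j:j\in T\}$. Then
$$\mathbb E\rho_T(v)=v^\top(I+WW^\top)^{-1}v=2\lambda\|v\|_Q^2.\tag{D.1}$$

This identity is known (see Dereziński, Khanna and Mahoney, 2020). To prove it, append $v$ to $W$ as a column and expand in principal minors:
$$\det(I+WW^\top+vv^\top)-\det(I+WW^\top)=\sum_T\det(W_T^\top W_T)\,\rho_T(v).$$
The matrix determinant lemma then gives (D.1).

The same expansion shows that
$$\mathbb E\,2^{|T|}=\frac{\det(I+2WW^\top)}{\det(I+WW^\top)}=\det(I+KQ)\le e^{\mathrm{df}} .$$
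Hence $\Pr(|T|>3s)\le(e/8)^s\le e^{-s}$. We identify $T$ with the set of features in $[d]$ that it involves.

**Part (a).** Suppose that $|T|\le3s$. By (6.1), $\rho_T(Xv)$ is within a factor of two of $V_T(v)$, both for $v=\mathbf e_j$ and for $v=w^*$. So (4.1) gives
$$\sum_jz_j^*\rho_T(a_j)\le4k\,\rho_T(Az^*)+2k\varepsilon .$$
For every $T$, the left side is at most $2$. Take expectations, apply (D.1) and divide by $2\lambda$. Since $e^{-s}\le\bar\lambda\le\lambda$,
$$\sum_jz_j^*\|a_j\|_Q^2\le4k\|Az^*\|_Q^2+k\log d+1 .$$

Now $Z^{1/2}A^\top QAZ^{1/2}\preceq I$, so $\|Az\|_Q^2\le\|z\|_1$. Also $\|f\|_Q^2\le\|f\|^2/(2\lambda)$. As $Az^*=Az-f$, we get $\|Az^*\|_Q^2\le2B$. Adding $\sum_jz_j^*\|a_j\|^2\le2$ proves (a).

**Parts (b) and (c).** By (D.1),
$$\mathbb E\sum_jz_j\rho_T(a_j)=2\lambda\,\mathrm{df}\le2\lambda s .$$
By Markov's inequality and $\frac12+e^{-s}<1$, we can fix a set $T$ with
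$$|T|\le3s,\qquad\sum_jz_j\rho_T(a_j)\le4\lambda s .$$

We apply Maurey's sampling argument to the features after regression on $T$. For $j\in[2d]$, take the signed coordinate vector of $\mathbb R^d$ that corresponds to $a_j$. Subtract from it a vector supported on $T$, so that the difference $v_j$ satisfies $\|Xv_j\|^2=\rho_T(a_j)$. Then $w=v_0+\sum_jz_jv_j$ for some $v_0$ supported on $T$.

Draw $j_1,\dots,j_s$ independently with probabilities $z_j/\|z\|_1$, and set
$$v=v_0-w^*+\frac{\|z\|_1}s\sum_{l=1}^sv_{j_l}.$$
Then $v\in\mathcal V$ and $\mathbb Ev=w-w^*$. Furthermore,
$$\mathbb E\|Xv\|^2\le\|f\|^2+\frac{\|z\|_1}s\sum_jz_j\rho_T(a_j)\le4\lambda B .$$
Jensen's inequality and (6.1) now give
$$\|w-w^*\|_H^2\le2\,\mathbb E\|Xv\|^2\le8\lambda B,\qquad\eta^\top f=\mathbb E\,\eta^\top Xv\le2\sqrt{\varepsilon\lambda B}.\qquad∎$$

## Appendix E: Auxiliary Lemmas

**Lemma E.1.** *The system (6.2) has a unique solution $(z,\nu)$, which is smooth in $(\phi,\lambda,r)$. On the event $\mathcal E$ and the convex region $\{\phi\ge-1,\ \bar\lambda\le\lambda\le1,\ \|r\|\le6\}$, the solution and its first derivatives are $\mathcal O(1)$. The same holds for $K$, $Q$ and $\omega$.*

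*Proof.* The system says that $\nu$ minimizes the strongly convex function
$$\frac1d\sum_je^{a_j^\top\nu-\phi_j}+\frac\lambda2\|\nu\|^2-\nu^\top(\mathbf y+r).$$
This gives existence and uniqueness. Smoothness follows from the implicit function theorem. At the solution,
$$\sum_jz_j\big(\log(d\,z_j)+\phi_j\big)=\nu^\top(\mathbf y+r)-\lambda\|\nu\|^2\le\frac{25}\lambda .$$
Since $a(\log(d\,a)-1)\ge a-e/d$ for $a>0$, we get $\|z\|_1\le2e+25/\lambda$. So $z$ and $\nu=(\mathbf y+r-Az)/\lambda$ are $\mathcal O(1)$.

The derivatives in any direction satisfy
$$(K+\lambda I)\dot\nu=AZ\dot\phi+\dot r-\dot\lambda\nu,\qquad\dot z=Z(A^\top\dot\nu-\dot\phi),$$
so they are $\mathcal O(1)$ as well. The last claim follows from $\|Q\|\le1/\bar\lambda$. ∎

The next lemma is a standard drift estimate, in the spirit of Hajek (1982).

**Lemma E.2.** *Let $Y_t$ be adapted with $Y_0\le\ell$, and let $t^*\le N'$ be a stopping time. Suppose that for $t<t^*$ we have $|\Delta Y_t|\le b\le\ell/2$, and that $\mathbb E_t\Delta Y_t\le-a<0$ whenever $Y_t>\ell$. Then*
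$$\Pr\Big(\max_{t\le t^*}Y_t>2\ell\Big)\le(N')^2\exp(-a\ell/b^2).$$

*Proof.* Suppose that $Y_t>2\ell$. Let $t_0$ be the first time of the excursion above $\ell$ that contains $t$. Then $Y_{t_0}\le3\ell/2$. So the martingale part of the stopped process increases between $t_0$ and $t$ by at least
$$\ell/2+(t-t_0)a\ge\sqrt{2a\ell(t-t_0)} .$$
For fixed $t_0<t$, the Azuma–Hoeffding inequality bounds the probability of this by $\exp(-a\ell/b^2)$. A union bound over $t_0$ and $t$ completes the proof. ∎
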